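# Your Neighbors Can Vouch: Reducing Backdoor Attacks to Data Deletion in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor defense in decentralized learning (DL) must distinguish poisoned updates from updates that are unusual only because data are heterogeneous. We show how to do so with a proof that covers every trigger, architecture and attack. Our protocol, ALIBI, wraps any clipped-gradient training algorithm run by $n$ nodes with arbitrary data distributions, of which $m<n/2$ are Byzantine. Under arbitrarily small Gaussian gradient noise, its output is arbitrarily close in total variation to a model trained on honest data alone, after deleting, for each example, the shares of $m$ honest nodes. Attackers can therefore thin the honest data but cannot add to it. The cost is polynomial, and the number of samples is independent of the model and input dimensions. The deletion budget is optimal, and neither aggregating nor filtering whole updates can achieve the guarantee. For overparameterized least squares, ALIBI converges on every input to the model of an oracle that knows the attackers, provided each honest example has positive density at more than $m$ honest nodes.

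## 1 Introduction

DL lets nodes learn from one another's data without a server. It also lets a few participants plant a *backdoor*: a behavior of their choice on inputs that carry a trigger. Heterogeneity makes this hard to prevent, since an honest node with unfamiliar data also teaches the model something its peers have not seen.

Biswas et al. [1] address this ambiguity through collaboration. In their system, ARGUS, the receivers of an update each reverse-engineer a trigger and reject the update when their triggers agree. The method works well in experiments, and a related design protects language models [2]. The analysis of ARGUS, however, assumes the error rates of the detector and bounds a gradient norm. It does not show that the final model is free of backdoors. The authors leave two problems open: handling semantic triggers, and removing the harmful part of an update while retaining the rest.

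Behind both lies one question. *How much can honest nodes with different distributions learn from each other if attackers must be unable to teach them anything new?*

With explicit densities, there would be a simple answer. At each example, discard the $m$ largest and $m$ smallest claimed densities and average the others. But densities of images or text cannot be estimated in general, and a Byzantine node need not answer according to any distribution. We show that the guarantee of this ideal procedure is nevertheless attainable from gradients, in polynomial time.

**Contributions.**

1. We design ALIBI, which trims per example and uses one kernel test to certify that the result can be explained without the attackers, whichever $m$ nodes they are (Section 3).
2. We prove that every attack can be simulated by a bounded deletion of honest data, chosen before the training run (Theorem 5). To our knowledge, this is the first such reduction for heterogeneous collaborative learning. It gives a theoretical answer to both problems above.
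3. We derive convergence with no error floor on the thinned objective, and recovery of the oracle's model in least squares (Section 4.3).
4. We prove that no protocol can guarantee less deletion, and that whole-update defenses have a nonvanishing error (Section 5).

## 2 Background and problem formulation

**Decentralized learning.** The participants $[n]$ split into attackers $\mathcal M$ and honest nodes $\mathcal H$, with $1\le m=|\mathcal M|<n/2$. Attackers may behave honestly, so $m$ is in effect an upper bound. Set
$$h=n-2m.$$
Honest node $i$ samples labeled examples $z$ from an arbitrary distribution $P_i$. Let $\bar P$ be the average honest distribution and $p_i=dP_i/d\bar P$. Node $i$ *holds* $z$ if $p_i(z)>0$. All functions below are measurable.

A training algorithm $\mathcal A$ makes $T$ adaptive queries $\varphi_t$, each mapping examples to the unit ball of $\mathbb R^d$, and then outputs a model. Typically $\varphi_t(z)$ is the clipped gradient of the current model on $z$. For a finite measure $\mu$, let $\mathcal A_\sigma(\mu)$ be the output when the answers are
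$$\int\varphi_t\,d\mu+\sigma\zeta_t,\qquad \zeta_t\sim\mathcal N(0,I_d)\text{ independent}.$$

**Backdoor attacks.** We do not fix a family of triggers, since backdoors can even be cryptographically undetectable [3]. Instead, we specify the data on which the model may effectively be trained.

**Definition 1 (Trimmed mixture).** A *trimmed mixture* is a measure
$$\mu(dz)=\sum_{i\in\mathcal H}w_i(z)P_i(dz),\qquad 0\le w_i(z)\le\frac1h,\qquad\sum_{i\in\mathcal H}w_i(z)=1.$$

Up to the factor $1/h$, this is the honest data after node $i$ keeps each example $z$ with probability $hw_i(z)$. At every $z$, the deletion probabilities sum to $m$. The total mass of $\mu$ need not be one.

Let $P_{\rm low}$ have as its density the average of the $h$ smallest honest densities. Every trimmed mixture satisfies
$$P_{\rm low}\le\mu\le\frac{n-m}{h}\bar P.\tag{1}$$
Patched or relabeled examples that lie outside the honest distributions thus receive no mass, while every example held by more than $m$ honest nodes is retained. Under label skew, each class keeps at least the average of its $h$ smallest honest frequencies. If the honest distributions coincide, then $\mu=\bar P$.

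**Shortcomings of existing solutions.** Robust aggregation bounds the Euclidean distance to the honest mean gradient [4–6]. Under heterogeneity this error cannot vanish, and the bound lets it point toward a backdoor at every step. Confining the aggregate to the convex hull of honest updates is possible for scalars [7], but requires $n>(d+1)m$ in dimension $d$ [8]. Certified ensembles [9] protect predictions with a large voting margin, but train each member on a small group of nodes and do not produce a single model. Appendix A discusses further work and the origins of our techniques.

## 3 Design of ALIBI

### 3.1 System and threat model

Each honest node obtains its model by acting as the *verifier* of its own instance. It needs synchronous authenticated channels to the $n$ participants, itself included.

The participants can be the verifier's closed neighborhood, in which case only that neighborhood needs an honest majority. They can also be the whole network if its graph is known and $(2m+1)$-vertex-connected: send each message along $2m+1$ internally disjoint paths and take the majority [10].

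Attackers collude, have unlimited computation, and send arbitrary messages. They know the honest distributions and the entire execution so far, including the honest samples of the current step. They cannot foresee fresh samples or coins.

### 3.2 ALIBI workflow

ALIBI has three components: a rule for trimming each example, a test of that rule, and an update that improves the rule when the test fails. Algorithm 1 combines them.

#### 3.2.1 Per-example trimming

The nodes maintain a score function $z\mapsto s(z)\in\mathbb R^n$, initially zero. It stands in for the unknown vector of densities, although our proofs never need it to approximate that vector.

Given $s\in\mathbb R^n$, sort its coordinates, breaking ties by index. Let $S^+$ index the largest $m$, let $S^-$ index the smallest $m$, and let $S^0$ index the remaining $h$. Define
$$a_i(s)=\frac{\mathbf 1\{i\in S^0\}}h.$$
An example $z$ contributed by node $i$ receives weight $a_i(s(z))$.

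#### 3.2.2 Collaborative verification

If an attacker lies in $S^0$, then $S^+$ and $S^-$ both contain honest nodes. With correct scores, a combination of their data would reproduce the attacker's contribution. These witnesses vary with the example and with the unknown set $\mathcal M$. The following lemma lets us test all $\binom nm$ possible attacker sets at once.

**Lemma 2 (One test for all coalitions).** Let $\Lambda=n^{5/2}$. There are a Euclidean space $\mathcal F$, maps $W_1,\dots,W_n:\mathbb R^n\to\mathcal F$, and vectors $b_B\in\mathcal F$ of norm at most $\Lambda$, indexed by the $m$-subsets $B\subset[n]$, such that for all $s$ and $B$:

(i) $\sum_i s_iW_i(s)=0$ and $\sum_i\|W_i(s)\|^2\le1$.

(ii) The numbers $w_i^B(s):=a_i(s)-\langle b_B,W_i(s)\rangle$ lie in $[0,1/h]$, sum to one, and vanish for $i\in B$.

Moreover, $\langle W_i(s),W_{i'}(s')\rangle$ can be computed in $O(n^3)$ operations.

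To answer $\varphi$, an honest node $i$ draws $N$ fresh examples and reports the pairs $(s_{ik},g_{ik})=(s(z_{ik}),\varphi(z_{ik}))$. From each report, the verifier forms
$$\hat g_i=\frac1N\sum_{k=1}^N a_i(s_{ik})g_{ik},\qquad D_i=\frac1N\sum_{k=1}^N W_i(s_{ik})\otimes g_{ik}.\tag{2}$$
It sets both to zero if the sender is ejected, or if the report is missing, malformed, or has some $\|g_{ik}\|>1$. The proposed answer is $\hat g=\sum_i\hat g_i$, and the discrepancy is $D=\sum_iD_i$.

Write $b\cdot D$ for the linear contraction given by $b\cdot(W\otimes g)=\langle b,W\rangle g$. It satisfies $\|b\cdot D\|\le\|b\|\|D\|$. By Lemma 2, *every* report, including a fabricated one, yields
$$\|D_i\|\le1,\qquad \hat g_i=b_B\cdot D_i\quad\text{for every }B\ni i.\tag{3}$$

#### 3.2.3 Triggers and the trust ledger

When $D$ is large, its direction $V=D/\|D\|$ plays the role of a recovered trigger. It identifies a feature on which the nodes disagree, without saying whether the cause is poison or heterogeneity. In both cases the scores are updated by
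$$s(z)\leftarrow s(z)+f(z),\qquad f_i(z)=\langle V,W_i(s(z))\otimes\varphi(z)\rangle.\tag{4}$$
A ledger $c_i$ records each node's contribution to the failed tests. It prevents attackers from forcing failures forever.

> **Algorithm 1: ALIBI, as executed by a verifier**
>
> Initialize $s\equiv0$, $R=0$ and $c_1=\dots=c_n=0$.
>
> In each of $K$ epochs, start $\mathcal A$ with fresh coins. For each query $\varphi$:
>
> 1. Send $\varphi$ to the participants and compute $\hat g$ and $D$ from their reports.
> 2. If $\|D\|\le2nτ$, draw fresh Gaussian noise $\zeta$ and answer $\hat g+\sigma\zeta$.
> 3. Otherwise, publish $V=D/\|D\|$ and apply (4). Increase $R$ by one and each $c_i$ by $\langle V,D_i\rangle$. Eject every node with $c_i>\sqrt R+R\tau$. Abort the epoch with output $\bot$.
>
> Scores, ledgers and ejections persist across epochs. At the end, return the output of a uniformly random epoch.

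### 3.3 Setting the ALIBI hyperparameters

For accuracy $\varepsilon\in(0,1)$ and failure probability $\beta\in(0,1)$, set
$$\tau=\frac{\varepsilon}{4n\Lambda},\qquad K=\left\lceil\frac{12}{\tau^2\beta}\right\rceil,\qquad N=\left\lceil\frac8{\tau^2}\ln\frac{6nKT}{\beta}\right\rceil.$$
These values require no knowledge of the data or the trigger. Each node uses at most $KTN=\widetilde O(n^{14}T/(\varepsilon^4\beta))$ samples per instance.

The vectors $D$ and $V$ are stored as sums of at most $nN$ terms and accessed through inner products. A score is evaluated by replaying at most $K$ updates. Apart from running $\mathcal A$, the protocol therefore uses a number of real arithmetic operations and query evaluations polynomial in $n,d,T,1/\varepsilon$ and $1/\beta$.

## 4 Security and convergence analysis

We first bound the number of failed tests, then show that passed tests simulate clean training, and finally derive convergence rates. The proofs are in Appendices B–D.

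### 4.1 Restart and ejection bounds

Call an execution *accurate* if, at every query, the averages (2) of each honest batch are within $\tau$ of their population values.

**Proposition 3.** An execution is accurate with probability at least $1-\beta/3$. In an accurate execution, no honest node is ejected and fewer than $4/\tau^2$ epochs abort.

Attackers need not ever be ejected. The next result applies whether or not they remain.

### 4.2 End-to-end guarantees

By Lemma 2(ii), each score function defines a trimmed mixture
$$\mu_s(dz)=\sum_{i\in\mathcal H}w_i^{\mathcal M}(s(z))P_i(dz).$$
It does not depend on the current query, so it stays fixed throughout an epoch.

**Proposition 4.** In an accurate execution, every passed test satisfies $\|\hat g-\int\varphi\,d\mu_s\|\le\varepsilon$.

**Theorem 5 (Poisoning reduces to deletion).** Fix any honest distributions, training algorithm $\mathcal A$ and attack. Let $\mu$ be the trimmed mixture defined by the scores at the start of the selected epoch.

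(a) With probability at least $1-\beta$, no honest node is ejected, the selected epoch completes, and each of its answers, before noise, is within $\varepsilon$ of $\int\varphi_t\,d\mu$.

(b) If $\sigma\ge2\varepsilon\sqrt T/\beta$, the output of ALIBI is within total variation distance $\beta$ of the following experiment: draw $\mu$ from its law, then run $\mathcal A_\sigma(\mu)$ with independent coins and noise.

Any $\sigma>0$ can be accommodated by choosing $\varepsilon$ accordingly. In the experiment of part (b), the attack influences only the choice of $\mu$. This immediately gives the following.

**Corollary 6 (All triggers).** Under Theorem 5(b), every measurable set $\mathcal B$ of models satisfies
$$\mathbb P(\text{output}\in\mathcal B)\le\sup_{\mu\text{ trimmed}}\mathbb P(\mathcal A_\sigma(\mu)\in\mathcal B)+\beta.$$

The set $\mathcal B$ may describe patch, moving, semantic or cryptographic backdoors. Membership in it need not be efficiently decidable. The bound also applies to the set of inaccurate models, so it transfers utility as well as safety.

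As an example, consider noisy gradient descent on a network with a fully connected first layer, and a patch placed on pixels that are zero in all honest images. Under every trimmed mixture, the weights attached to these pixels have zero gradient. Up to total variation $\beta$, their final law is therefore that of the initialization plus noise, whatever the attack.

Algorithm 1 transmits individual gradients, but this can be avoided.

**Theorem 7 (Averages suffice).** Theorem 5 also holds, with $\Lambda=n^{O(1)}$, for a polynomial-time variant in which each honest report consists only of $n^{O(1)}$ weighted batch averages of $\varphi$. Their number does not depend on $N$.

### 4.3 Convergence rates

Here we take $\sigma=0$ and write $\mathcal L_\mu(\theta)=\int\ell(\theta,z)\,d\mu$.

**Corollary 8 (Nonconvex losses).** Suppose each $\ell(\cdot,z)$ is nonnegative and $L$-smooth, with gradient norm at most one. Run gradient descent through ALIBI with stepsize $\eta=h/(nL)$. With probability at least $1-\beta$, a single trimmed mixture $\mu$ satisfies
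$$\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal L_\mu(\theta_t)\|^2\le\frac{2\mathcal L_\mu(\theta_0)}{\eta T}+\varepsilon^2.$$

This does not contradict the heterogeneity lower bounds [4,5], which concern $\mathcal L_{\bar P}$. It shows that the unavoidable bias can be confined to a reweighting of honest examples. When reweighting does not change the limiting model, the bias disappears.

**Corollary 9 (Recovering the oracle).** Let $z=(x,y)$ with $\|x\|\le1$. Suppose the honest data admit a linear interpolator, and that the minimum-norm one, $\theta^\circ$, has norm at most one. Set $\eta=h/n$, $\theta_0=0$ and $\varepsilon\le1/(2T)$. Query $\frac12(\langle\theta_t,x\rangle-y)x$, clipped to the unit ball, and update $\theta_{t+1}=\theta_t-2\eta\hat g$. With probability at least $1-\beta$,
$$\|\theta_T-\theta^\circ\|\le\big\|(I+2\eta T\Sigma_{\rm low})^{-1/2}\theta^\circ\big\|+2T\varepsilon,\qquad \Sigma_{\rm low}=\int xx^\top dP_{\rm low}.$$
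If $\bar P$-almost every example is held by more than $m$ honest nodes, this bound tends to zero as $T\to\infty$ with $\varepsilon=T^{-2}$.

An oracle that discards the attackers and runs gradient descent from zero converges to $\theta^\circ$. The corollary controls the parameters themselves, so it covers inputs outside the span of the honest data. A backdoor on such inputs would be invisible to the honest loss.

## 5 Optimality and comparison with baselines

We now ask whether less deletion could suffice, and whether conventional defenses could provide the same guarantee. Both answers are negative, already for one query. The proofs are in Appendix E.

**Theorem 10 (The deletion budget is optimal).** Consider any protocol for the query $\mathbf 1_A$, with unlimited resources. Suppose that, whenever no honest node gives mass to $A$, its answer is at most $\varepsilon$ with probability at least $1-\beta$ under every attack. Then some attack forces the same outcome whenever at most $m$ honest nodes give mass to $A$ and the verifier is not among them.

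Consequently, if the cap $1/h$ in Definition 1 is replaced by $\bar w<1/h$, no protocol achieves the accuracy guarantee of Theorem 5(a) with $\beta<1/2$ and $\varepsilon<(1-h\bar w)/2$.

**Theorem 11 (Whole updates do not suffice).** Let $h\ge6$, and give each honest node its exact mean update $\int\varphi\,dP_i$. Consider a possibly randomized rule that knows the verifier's identity and either

(a) is a function of the $n$ reported means, or

(b) returns a convex combination of those means, chosen with full knowledge of all $n$ claimed distributions.

There is an instance in dimension $n$, with $P_{\rm low}$ of mass at least $1/2$, on which the expected distance from the answer to $\{\int\varphi\,d\mu:\mu\text{ trimmed}\}$ is at least $\sqrt m/(16n)$.

Case (a) includes Krum, coordinate-wise trimming and self-centered clipping. Case (b) includes averaging after accept-or-reject filtering.

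## 6 Conclusions

Under arbitrary heterogeneity, a Byzantine minority can be reduced to deleting $m$ honest shares of each example, and no smaller budget is possible. The reduction needs no trigger model and no assumed detector, and it retains the portion of a contribution that other nodes can vouch for.

**Limitations and future work.** The polynomial costs are large, especially in Theorem 7, and we report no experiments. Each verifier runs a separate instance, and we claim no privacy guarantee. A practical gossip version remains open. Utility requires overlap: if honest supports are disjoint, a trimmed mixture may be zero, as Theorem 10 shows it must sometimes be. Finally, the reduction does not exclude weaknesses that $\mathcal A$ develops on reweighted honest data.

## A Related work on robust learning and backdoor defenses

The closest guarantee is that of Su and Vaidya [7], who optimize a convex combination of honest costs in one dimension. Their analysis represents surviving Byzantine values through discarded honest values above and below them. We apply this idea to unobserved densities, with weights that depend on the example. This dependence is what avoids the dimension barrier of [8].

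*Removing the error floor* is possible when honest distributions coincide [11,12]. Reweighting can remove heterogeneity of a known form, such as label skew [13], and redundancy among costs permits exact optimization [14]. Theorem 5 assumes no relation between the honest distributions.

*Backdoor theory* has identified the tension between rare data and security [15], which Theorem 10 expresses through a standard indistinguishability argument. Goldwasser et al. [16] define security through closeness to a clean output distribution and achieve it for structured target functions. Consensus sampling [17] also obtains safety from overlap, but requires evaluating the probabilities of the combined models.

*Our techniques* draw on several sources. Updating a predictor from failed tests follows regularity and multicalibration arguments [18,19], and our potential is of perceptron or Blackwell type [20]. The discrepancy is a kernel mean statistic [21]. Hiding the decisive round to limit selective aborts is familiar from partial fairness [22]. Appendix D adapts Karchmer–Wigderson games [23] to sorting networks.

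## B Proof of Lemma 2

**A kernel on sets.** For $x\in[0,1]$, take unit vectors $v_0,v_1$ with inner product $\sqrt x$. Represent an $m$-set $S$ by $\bigotimes_{i=1}^n v_{\mathbf 1\{i\in S\}}$. Two such representations have inner product $x^{|S\triangle S'|/2}=x^{|S\setminus S'|}$. Integrating over $x$ preserves positive semidefiniteness. Hence there are unit vectors $\psi(S)$ with
$$\langle\psi(S),\psi(S')\rangle=\frac1{1+|S\setminus S'|}.\tag{5}$$

**Construction.** For $(j,u,l)\in S^0\times S^+\times S^-$, choose $\lambda\in[0,1]$ with $s_j=\lambda s_u+(1-\lambda)s_l$, taking $\lambda=0$ if $s_u=s_l$. With $e_i$ the standard basis vectors, put
$$r_{jul}(s)=e_j-\lambda e_u-(1-\lambda)e_l.$$
For all other triples put $r_{jul}(s)=0$. Each of these vectors is orthogonal to $s$, has coordinate sum zero, and has squared norm at most two.

Using one direct summand for each triple in $[n]^3$, define
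$$W_i(s)=\frac1{m\sqrt{2h}}\bigoplus_{j,u,l}r_{jul}(s)_i\;\psi(S^+)\otimes\psi(S^-).$$
Let the $(j,u,l)$ component of $b_B$ be
$$\frac{m\sqrt{2h}}h\;\psi(B-j+u)\otimes\psi(B-j+l)$$
when $j\in B$ and $u,l\notin B$, and zero otherwise. Here $B-j+u$ means $(B\setminus\{j\})\cup\{u\}$. Then $\|b_B\|^2=2m^3(n-m)^2/h\le n^5$. Equation (5) gives the claimed cost for inner products.

**Property (i).** Every $r_{jul}(s)$ is orthogonal to $s$, so $\sum_i s_iW_i(s)=0$. Exactly $hm^2$ of these vectors are nonzero, so $\sum_i\|W_i(s)\|^2\le1$.

**Property (ii).** If $j\in B\cap S^0$ and $u\in S^+\setminus B$, then
$$S^+\setminus(B-j+u)=(S^+\setminus B)\setminus\{u\}.$$
By (5), $\langle\psi(S^+),\psi(B-j+u)\rangle=1/|S^+\setminus B|$. The same holds for $S^-$. Therefore
$$hw^B(s)=\mathbf 1_{S^0}-\sum_{j\in B\cap S^0}\ \sum_{u\in S^+\setminus B}\ \sum_{l\in S^-\setminus B}\frac{r_{jul}(s)}{|S^+\setminus B|\,|S^-\setminus B|}.$$
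Since $|B|=m$, we have
$$|S^\pm\setminus B|=m-|S^\pm\cap B|\ge|B\cap S^0|.$$
In particular, the denominators are positive whenever $B\cap S^0$ is nonempty.

The coordinates of $hw^B(s)$ are zero on $B$ and one on $S^0\setminus B$. On $S^\pm\setminus B$, they lie between zero and $|B\cap S^0|/|S^\pm\setminus B|\le1$. They sum to $h$, because each $r_{jul}$ has coordinate sum zero. ∎

## C Proofs of the guarantees of Section 4

Write $\bar g_i=\int a_i(s(z))\varphi(z)\,dP_i$ and $\bar D_i=\int W_i(s(z))\otimes\varphi(z)\,dP_i$ for the population values at the current query.

### C.1 Proof of Proposition 3

**Accuracy.** Conditional on the past, each honest average in (2) is the mean of $N$ independent, identically distributed vectors of norm at most one. Its expected distance from its population value is at most $N^{-1/2}\le\tau/2$. Changing one sample changes this distance by at most $2/N$. By McDiarmid's inequality, the distance exceeds $\tau$ with probability at most $e^{-N\tau^2/8}$. A union bound over at most $2nKT$ averages gives $\beta/3$.

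**Honest nodes.** By Lemma 2(i), every update (4) satisfies
$$\langle f(z),s(z)\rangle=0,\qquad\|f(z)\|^2\le1$$
at every $z$. After $R$ updates, we thus have $\|s(z)\|\le\sqrt R$.

In an accurate execution, the increment of an honest ledger satisfies
$$\langle V,D_i\rangle\le\langle V,\bar D_i\rangle+\tau=\int f_i\,dP_i+\tau.$$
This holds for every unit vector $V$, so the dependence of $V$ on the samples is harmless. Summing over updates gives
$$c_i\le\int s_i\,dP_i+R\tau\le\sqrt R+R\tau.$$
By induction on $R$, no honest node is ejected.

**Aborts.** Every ledger is at most $\sqrt R+R\tau+1$: increments are at most one by (3), and a ledger freezes once it crosses the threshold. On the other hand, each failure adds $\langle V,D\rangle=\|D\|>2n\tau$ to the sum of the ledgers. For $R\ge1$, this yields
$$2n\tau R<n(\sqrt R+R\tau+1).$$
Hence $\tau R<\sqrt R+1\le2\sqrt R$, and $R<4/\tau^2$. ∎

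### C.2 Proof of Proposition 4

Apply (3) with $B=\mathcal M$. The attackers' reports cancel exactly:
$$\hat g-b_{\mathcal M}\cdot D=\sum_{i\in\mathcal H}(\hat g_i-b_{\mathcal M}\cdot D_i).$$
No honest report has been discarded, by Proposition 3. By the definition of $w^{\mathcal M}$,
$$\sum_{i\in\mathcal H}(\bar g_i-b_{\mathcal M}\cdot\bar D_i)=\int\varphi\,d\mu_s.$$
Subtracting these identities and using accuracy gives
$$\Big\|\hat g-\int\varphi\,d\mu_s\Big\|\le\Lambda\|D\|+n(1+\Lambda)\tau\le4n\Lambda\tau=\varepsilon.\qquad∎$$

### C.3 Proof of Theorem 5

**Part (a).** The selected epoch is uniform and independent of the execution. By Proposition 3, the probability that the execution is inaccurate or that this epoch aborts is at most
$$\frac\beta3+\frac4{\tau^2K}\le\frac{2\beta}3.\tag{6}$$
Outside this event, Propositions 3 and 4 give the claim.

**Part (b).** Fix an epoch and condition on the history before it. This fixes its mixture $\mu_s$.

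Define a *corrected run* using the same coins and noise as the real epoch. It follows the real epoch until the first query at which the test fails or $\hat g$ is more than $\varepsilon$ from $\int\varphi_t\,d\mu_s$. From that query on, it answers $\int\varphi_t\,d\mu_s+\sigma\zeta_t$, drawing further independent noise as needed. The corrected run always completes, and all its answers are within $\varepsilon$ of the exact ones before noise.

Condition also on the coins of $\mathcal A$ and its previous noisy answers, which determine $\varphi_t$. The new noise is independent of everything preceding it. Thus the next corrected answer is a mixture of Gaussians with covariance $\sigma^2I_d$ and centers within $\varepsilon$ of $\int\varphi_t\,d\mu_s$. By convexity, its Kullback–Leibler divergence from the ideal answer is at most $\varepsilon^2/(2\sigma^2)$.

The chain rule and Pinsker's inequality bound the total variation distance between the corrected output and $\mathcal A_\sigma(\mu_s)$ by
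$$\frac{\varepsilon\sqrt T}{2\sigma}\le\frac\beta4.$$
This bound survives averaging over histories and over the selected epoch. The real and corrected outputs of that epoch agree outside the event in (6). The total distance is therefore at most $2\beta/3+\beta/4<\beta$. ∎

### C.4 Proofs of Corollaries 8 and 9

Work on the event of Theorem 5(a). By (1), the mass of $\mu$ is at most $n/h$.

**Corollary 8.** We may assume $\mathcal L_\mu(\theta_0)<\infty$. The function $\mathcal L_\mu$ is $(1/\eta)$-smooth, so
$$\mathcal L_\mu(\theta_{t+1})\le\mathcal L_\mu(\theta_t)-\frac\eta2\|\nabla\mathcal L_\mu(\theta_t)\|^2+\frac\eta2\|\hat g-\nabla\mathcal L_\mu(\theta_t)\|^2.$$
The last norm is at most $\varepsilon$. Sum over $t$ and use $\mathcal L_\mu\ge0$. ∎

**Corollary 9.** Put $\Sigma_\mu=\int xx^\top d\mu$, so that $0\preceq\eta\Sigma_\mu\preceq I$. While $\|\theta_t-\theta^\circ\|\le2$, clipping is inactive on honest examples, and
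$$\theta_{t+1}-\theta^\circ=(I-\eta\Sigma_\mu)(\theta_t-\theta^\circ)+\xi_t,\qquad\|\xi_t\|\le2\varepsilon.$$
By induction, $\|\theta_t-\theta^\circ\|\le1+2t\varepsilon\le2$ for all $t\le T$. Consequently,
$$\|\theta_T-\theta^\circ\|\le\|(I-\eta\Sigma_\mu)^T\theta^\circ\|+2T\varepsilon.$$
Since $(1-u)^{2T}\le(1+2Tu)^{-1}$ on $[0,1]$, and $\Sigma_\mu\succeq\Sigma_{\rm low}$ by (1),
$$(I-\eta\Sigma_\mu)^{2T}\preceq(I+2\eta T\Sigma_\mu)^{-1}\preceq(I+2\eta T\Sigma_{\rm low})^{-1}.$$
This proves the bound.

If more than $m$ honest densities are positive almost everywhere, the $h$ smallest include a positive one. Then $P_{\rm low}$ and $\bar P$ have the same null sets, so $\ker\Sigma_{\rm low}=\ker\Sigma_{\bar P}$. The minimum-norm interpolator is orthogonal to this kernel, and the bound tends to zero. ∎

## D Proof of Theorem 7

Appendix C uses only properties (i) and (ii) of Lemma 2, the bound $\|b_B\|\le\Lambda$ with $\Lambda\ge1$, equation (3), and the fact that honest reports yield the averages (2). We construct different maps and reports with these properties.

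We use the theorem of Ajtai, Komlós and Szemerédi [24]: one can construct in polynomial time a network that sorts $n$ values using $\Delta=O(\log n)$ layers of disjoint comparators. Each comparator outputs the minimum and maximum of two lines. A *wire* is a segment of a line between comparators, or at either end. On the indicator of any $m$-set, the network outputs ones on the same $m$ *top* lines.

**A matching game.** Fix $j$. Alice has an $m$-set $S\not\ni j$, and Bob has an $m$-set $B\ni j$. Each evaluates the network on the indicator of their set, so each wire carries a pair (Alice's bit, Bob's bit). A token starts at input $j$, with pair $(0,1)$, and moves according to the players' announcements.

- *Forward.* When the token enters a comparator with pair $(0,1)$, both players announce their bits on the other input. If that pair is $(1,0)$, the token moves to that input and turns backward. If it is $(0,1)$, the token continues on its own line. Otherwise, exactly one output has pair $(0,1)$, and the token moves there. If it reaches a network output, the game stops, blaming Alice on a top line and Bob elsewhere.
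- *Backward.* When the token reaches a comparator output with pair $(1,0)$, both players announce their two input bits. If a player's bits do not produce their bit on the token's wire, the game stops and blames that player, or Alice if both fail. Otherwise, by monotonicity, some input has pair $(1,0)$. The token moves there, staying on its line if both inputs qualify. On reaching network input $i$, the game returns $i$.

The game uses at most $6\Delta$ bits and has two properties.

*(P1) A truthful player is never blamed. A returned index lies in $S$ if Alice is truthful, and outside $B$ if Bob is truthful.* Indeed, a truthful player's bit in the token's pair is always their actual bit on that wire, whatever the other player says.

*(P2) If both are truthful, distinct indices $j\in B\setminus S$ return distinct indices of $S\setminus B$.* At each comparator, the wires with unequal bits form disjoint pairs: two opposite inputs, one input and one output, or two input–output pairs on their respective lines. The token follows this pairing, so each position has at most one predecessor. Starting positions have none, and different trajectories cannot meet.

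**The maps.** Play the game first with $S=S^+$ and then with $S=S^-$. The possible announcements form a binary tree $\mathbb T_j$ of depth at most $12\Delta$. Each leaf either blames a player or returns a pair $(u,l)$.

For a vertex $v\in\mathbb T_j$, let $\alpha_v(s)$ indicate that $j\in S^0$ and that Alice's announcements on the path to $v$ are truthful for $s$. Let $\gamma_v(B)$ indicate that $j\in B$ and that Bob's announcements are truthful for $B$.

Let $Q\le n2^{12\Delta}$ count the returning leaves of all trees, and take $\mathcal F=\mathbb R^Q$. At a leaf $v\in\mathbb T_j$ returning $(u,l)$, set
$$W_i(s)_v=\frac{\alpha_v(s)\,r_{jul}(s)_i}{\sqrt{2Q}},\qquad (b_B)_v=\frac{\sqrt{2Q}}h\gamma_v(B).$$
Property (i) follows as in Appendix B, and $\|b_B\|\le\Lambda:=2Q$.

For each $j\in B\cap S^0$, exactly one leaf of $\mathbb T_j$ is truthful for both players. It returns some $(u(j),l(j))$, so
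$$hw^B(s)=\mathbf 1_{S^0}-\sum_{j\in B\cap S^0}r_{j,u(j),l(j)}(s).$$
By (P1) and (P2), the indices $u(j)$ are distinct elements of $S^+\setminus B$, and the indices $l(j)$ are distinct elements of $S^-\setminus B$. The displayed vector thus lies in $[0,1]^n$, vanishes on $B$, and sums to $h$. This is property (ii).

**The reports.** For every vertex $v\in\mathbb T_i$, node $i$ sends the batch average $X_v$ of $\alpha_v(s(z))\varphi(z)$. It also sends the components of $D_i$ at the leaves of other trees whose returned pair contains $i$.

The verifier sets $\hat g_i=X_{\rm root}/h$ and $(D_i)_v=X_v/\sqrt{2Q}$ at the returning leaves of $\mathbb T_i$. All unspecified components are zero. For an honest node these are exactly the averages (2), since (P1) gives $r_{iul}(s)_i=1$ whenever $\alpha_v(s)=1$ at such a leaf.

Writing $v0,v1$ for the children of $v$, the verifier checks that:

- $X_v=X_{v0}+X_{v1}$ wherever Alice speaks;
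- $X_v=X_{v0}=X_{v1}$ wherever Bob speaks;
- $X_v=0$ at every leaf blaming Alice;
- $\|D_i\|\le1$.

Honest reports pass these checks. Any failing report is replaced by zero.

To prove (3), fix $B\ni i$. Expand $X_{\rm root}$ by following Bob's truthful announcements and both choices of Alice. No resulting leaf blames Bob, and those blaming Alice contribute zero. Thus $X_{\rm root}$ is the sum of $\gamma_v(B)X_v$ over the returning leaves of $\mathbb T_i$.

In any other tree, a leaf with $\gamma_v(B)=1$ returns only indices outside $B$, so $(D_i)_v=0$ there. Hence $\hat g_i=b_B\cdot D_i$. All trees have polynomial size, which completes the proof. ∎

## E Proofs of Section 5

### E.1 Proof of Theorem 10

Let the attackers follow the protocol using the verifier's distribution, which gives no mass to $A$. All nodes now follow the protocol. The same execution law arises if we instead designate as malicious $m$ nodes other than the verifier, including all those that give mass to $A$. In that interpretation, no honest node gives mass to $A$. The answer is therefore at most $\varepsilon$ with probability at least $1-\beta$.

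A protocol achieving cap $\bar w$ satisfies the hypothesis of the theorem. Give $m$ honest nodes other than the verifier the point mass at $z$, and the remaining $h$ honest nodes the point mass at $z'\ne z$. Take $A=\{z\}$. Every mixture with cap $\bar w$ has $\mu(A)\ge1-h\bar w>2\varepsilon$. The answer must then exceed $\varepsilon$ with probability at least $1-\beta$, which contradicts the first part when $\beta<1/2$. ∎

### E.2 Proof of Theorem 11

Let node 1 be the verifier, and draw $\mathcal M$ uniformly among the $m$-subsets of $\{2,\dots,n\}$. Examples lie in the unit ball of $\mathbb R^n$, and $\varphi(z)=z$. Let $\delta$ be the expected distance in the statement, also averaged over $\mathcal M$. It suffices to bound $\delta$ from below.

**Part (a).** Put $q=n-m$ and $\bar e=q^{-1}\sum_{k\in\mathcal H}e_k$. For $i\in\mathcal H$, let $z_i=e_i-\bar e/2$, which has norm at most one. Let $P_i$ give mass $1/2$ to $z_i$ and spread its other half uniformly over $\{z_k:k\in\mathcal H\}$. Then $P_{\rm low}$ has mass $1/2$, and $P_i$ has mean $e_i/2$. Each attacker $i$ also reports $e_i/2$, so the answer $\hat g$ is independent of $\mathcal M$.

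For a trimmed mixture, write $\mu_k=\mu(\{z_k\})$ and $x=\int z\,d\mu$. Then $x$ vanishes on $\mathcal M$, and $\frac1{2q}\le\mu_k\le\frac1{2q}+\frac1{2h}$. Hence
$$\sum_{k\in\mathcal H\setminus\{1\}}x_k\ge\frac12\Big(\sum_{k\in\mathcal H\setminus\{1\}}\mu_k-\mu_1\Big)\ge\frac14\Big(1-\frac2q-\frac1h\Big)\ge\frac18.$$
Conditional on $\hat g$, its coordinate averages over $\mathcal M$ and over $\mathcal H\setminus\{1\}$ have the same expectation. Applying Cauchy–Schwarz to both averages gives
$$\frac1{8(q-1)}-\frac\delta{\sqrt{q-1}}\le\frac\delta{\sqrt m}.$$
Since $m\le q-1\le n$, we obtain $\delta\ge\sqrt m/(16n)$.

**Part (b).** Let every node $i$, malicious or not, act honestly with the uniform distribution on $\{0,e_i\}$. Again $P_{\rm low}$ has mass $1/2$. The answer is $\frac12\sum_i\lambda_ie_i$, with convex weights $\lambda$ independent of $\mathcal M$. The mean of any trimmed mixture vanishes on $\mathcal M$ and has first coordinate at most $1/(2h)$.

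If $\mathbb E\lambda_1\ge1/2$, the first coordinate gives $\delta\ge\frac14-\frac1{2h}\ge\frac16$. Otherwise, the coordinates in $\mathcal M$ give
$$\delta\ge\frac1{2\sqrt m}\,\mathbb E\sum_{j\in\mathcal M}\lambda_j\ge\frac{\sqrt m}{4(n-1)}.$$
Both bounds exceed $\sqrt m/(16n)$. ∎
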